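# Regional Approximation of CSMA Fugacities beyond Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swamy, Bellam, Ganti and Jagannathan estimated the fugacities of a CSMA network by a regional approximation built on cliques, and proved it exact for chordal conflict graphs. We extend their theorem to an error bound by adding blocks of links to the regions. If the non-chordal part of the graph has polynomial growth and the load is bounded away from one, the rate-weighted squared error in a block is at most a constant times the traffic on its boundary. The bound is zero for chordal graphs. For spatial networks of bounded density, it yields a rule of radius $R$ with mean-square fugacity error $O(1/R)$ at every fixed load below capacity, uniformly in the network size. In the plane, at every such load and a sufficiently large constant density, no deterministic rule of radius $R$ improves this order, and approximating every fugacity within a small absolute constant is NP-hard. On graphs of linear growth, the error in every fugacity and every service rate decays exponentially in $R$.

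## 1 Introduction

Under CSMA, wireless links sample their schedule from a Gibbs distribution using only carrier sensing. Each service rate vector in the interior of the rate region is delivered by exactly one choice of the parameters of this distribution, the fugacities [2], [13]. Finding them is intractable on general conflict graphs [3].

Swamy et al. [1] therefore proposed estimates based on regional free energies. Their accuracy theorem [1, Theorem 4] says that the estimate built from cliques is exact on chordal graphs. The grids and geometric graphs that motivate the method are usually not chordal, and for them [1] gives numerical evidence only.

In this work, we extend the accuracy theorem to such graphs at every load below capacity. We partition the links into blocks, and use the blocks together with the cliques as regions. Our main result, Theorem 1, bounds the squared error in a block by a constant times the traffic on the non-chordal part of its boundary. It assumes that the non-chordal part of the graph has polynomial growth, and it contains the theorem of [1] as the case of zero error. No decay of correlations is assumed.

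For spatial networks of bounded density, this gives a distributed algorithm of radius $R$ with rate-weighted mean-square error $O(1/R)$. A weaker bound on the truncated error needs only bounded average degree and a random partition that rarely puts a given link on a boundary, so it covers random geometric graphs (Theorem 2). Under linear growth, we obtain exponential accuracy at every link, for service rates as well as fugacities (Theorem 3).

We also show that the spatial guarantee is tight in two respects (Theorem 4). On networks in the plane of sufficiently large constant density, the order $1/R$ is optimal among deterministic local rules. On the same networks, making the maximum error smaller than a fixed constant is NP-hard.

Theorems 1 and 2 concern the fugacities, and do not bound the error in the resulting service rates. Our constants are independent of the network size, but they are large and grow rapidly near capacity.

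### Related work

The Bethe estimate of Yun, Shin and Yi [4] is exact on trees. Van Houdt found the exact fugacities of chordal graphs [5]. In [6], he computed the counting numbers of the clique approximation and independently proved its exactness on chordal graphs. These papers and [1] are the closest to ours. For line graphs, Kahn and Kayll [7] proved bounded fugacities and approximate independence at every load below one.

Partitions into blocks have been used for packing problems [10], for estimating the free energy from known parameters [8], and for scheduling [9]. Here the parameters are the unknowns. Bresler, Gamarnik and Shah [3] and Montanari [11] proved hardness results for recovering parameters from marginals. Theorem 4(b) gives the constant-factor hardness asked for in [3, Section 6]. Other borrowed techniques are credited where they are used.

Section 2 describes the model, and Section 3 reviews the clique estimate. Section 4 presents the block estimate and its accuracy. Section 5 states the lower bounds, Section 6 concludes, and Section 7 contains the proofs.

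## 2 System model and problem description

The conflict graph $G=(V,E)$ has $N$ links, and $\mathcal N_i$ is the set of neighbours of link $i$. For $U\subseteq V$, let $\mathcal I_U\subseteq\{0,1\}^U$ be the set of schedules in which no two neighbours are active. A fugacity vector $y$ defines the Gibbs distribution $e^{y\cdot x}/Z_U(y)$ on $\mathcal I_U$. As in [1], fugacities are on the logarithmic scale. The service rate of a link is its probability of being active.

*Rate region and load:* The rate region $\Lambda$ is the convex hull of $\mathcal I_V$. Throughout, the target vector $s$ has positive entries and *load at most* $\rho=1-\delta<1$, meaning that $s\in\rho\Lambda$. This property is preserved when targets are lowered or links are deleted. We write $s(U)=\sum_{i\in U}s_i$, and likewise for other vectors.

*Exact fugacities:* For each $U$, there is a unique vector $v^U$ whose Gibbs distribution $p^U$ on the induced subgraph $G[U]$ has service rates $(s_i)_{i\in U}$. It minimizes the convex function $\ln Z_U(y)-\sum_{i\in U}s_iy_i$ [13]. Put $v=v^V$ and $p=p^V$. Switching link $i$ off shows that

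$$s_i=e^{v_i}\,p(\{i\}\cup\mathcal N_i\text{ is idle}).\tag{1}$$

*Topologies:* For a positive integer $d$, a graph has *growth* $(K,d)$ if every ball of integer radius $r\ge1$ has at most $Kr^d$ vertices. Subgraphs inherit this property.

A network is *$(D,d)$-spatial* if its links have positions in $\mathbb R^d$, conflicting links are within distance one, and every cell $z+[0,1)^d$, $z\in\mathbb Z^d$, contains at most $D$ links. Distances in $\mathbb R^d$ are in the maximum norm. Such a network has growth $(3^dD,d)$.

*Problem description:* An *$R$-local rule* computes an estimate $y_i$ of $v_i$ as a function of the names, positions, targets and mutual conflicts of the links within distance $R$ of $i$. We seek local rules with a small mean-square error

$$\mathcal E(y)=\frac1{s(V)}\sum_{i\in V}s_i\,(y_i-v_i)^2 .$$

## 3 Review of the clique approximation

The framework of [1] starts from a family of regions $r\subseteq V$ with counting numbers $c_r$. We use the numbers determined by $\sum_{r'\supseteq r}c_{r'}=1$ for every region $r$. One maximizes the regional entropy $\sum_rc_rH(b_r)$ over distributions $b_r$ on $\mathcal I_r$ that have the target rates and are consistent on nested regions. The estimate at link $i$ is then

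$$\sum_{r\ni i}c_r\ln\frac{b_r(\text{only }i\text{ is active})}{b_r(\text{all links are idle})}\tag{2}$$

by [1, Theorem 2].

On a clique $Q$, the targets force $b_Q=p^Q$, and $v_i^Q=\ln\frac{s_i}{1-s(Q)}$. If the regions are the nonempty cliques of $G[U]$, Möbius inversion gives $c_{Q'}=\sum_{Q\supseteq Q'}(-1)^{|Q\setminus Q'|}$. Thus (2) becomes

$$\kappa_i^U=\sum_{\substack{Q\subseteq U\text{ clique}\\ i\in Q}}g_i(Q),\qquad g_i(Q)=\sum_{i\in Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\,v_i^{Q'}.\tag{3}$$

The vector $\kappa^V$ is the clique estimate of [1]; see [6, Theorems 2 and 3]. For a clique $Q$, we have $\kappa^Q=v^Q$.

## 4 Block based regions

### 4.1 Formula for the fugacities

Partition $V$ into blocks, and take the blocks and all nonempty cliques as regions.

**Proposition 1.** *For a link $i$ in a block $B$, the estimate (2) equals*

$$\tilde v_i=\kappa_i^V+v_i^B-\kappa_i^B.\tag{4}$$

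*Proof.* A block that is not a clique has counting number one. Its presence lowers the counting number of each clique inside it by the counting number of that clique in $G[B]$. The clique distributions are forced, and they are consistent with every block distribution that has the target rates. Hence each block maximizes its own entropy, which gives $b_B=p^B$. Substitution in (2) yields (4). If $B$ is a clique, no region is added and $v^B=\kappa^B$. ∎

Let $\partial B$ be the set of links of $B$ with a neighbour outside $B$. For $i\in B\setminus\partial B$, equation (4) reduces to $\tilde v_i=v_i^B$. With singleton blocks, it is the estimate of [1].

### 4.2 Accuracy of the block estimate

We separate the non-chordal part of the graph using clique separators [14].

**Definition 1 (Core).** A *clique decomposition* of $G$ is a sequence of connected sets $A_1,\dots,A_k$ covering $V$ with the following property. For $t\ge2$ and $U=A_1\cup\dots\cup A_{t-1}$, the set $A_t\cap U$ is a possibly empty clique, and no edge joins $A_t\setminus U$ to $U\setminus A_t$.

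The associated *core* is the graph on $V$ formed by the edges inside those $A_t$ that are not cliques. We write $\partial_cB$ for the set of links of $B$ adjacent in the core to a link outside $B$.

The connected components always form a clique decomposition, and $\partial_cB\subseteq\partial B$ for every core. The estimate (4) does not depend on the decomposition.

**Theorem 1.** *Suppose that $G$ has a core of growth $(K,d)$ and that the load is at most $1-\delta$. Then every block $B$ satisfies*

$$\sum_{i\in B}s_i(\tilde v_i-v_i)^2\le C_*\,s(\partial_cB).$$

*With $W=K\,d!\,\delta^{-d-1}$, one may take*

$$C_*=(2^dK)^4\Big[K(2+W)^2e^W+\big(W+3^K\ln\tfrac1\delta\big)^2\Big].$$

*Proof.* See Section 7.1. ∎

*Remark:* The maximal cliques of a chordal graph, listed outwards from the root of a junction tree, form a clique decomposition whose core has no edges. Theorem 1 with singleton blocks then gives $\kappa^V=v$, which is [1, Theorem 4].

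### 4.3 Distributed algorithm

For spatial networks, we average (4) over shifted partitions, following the shifting idea of [10].

---

**Algorithm 1:** Block based algorithm at link $i$

*Input:* an integer $R\ge1$, and the network within distance $R$ of $i$. *Output:* $\hat v_i$.

1. For each $t\in\{0,\dots,R-1\}$, let $B_t$ be the set of links in the cube $(t,\dots,t)+Rz+[0,R)^d$, $z\in\mathbb Z^d$, that contains $i$.
2. Compute $v^{B_t}$ by convex minimization, and evaluate (4) with $B=B_t$.
3. Return the average of these $R$ values.

---

**Corollary 1.** *On a $(D,d)$-spatial network with load at most $1-\delta$,*

$$\mathcal E(\hat v)\le 2dC_*/R,$$

*where $C_*$ is evaluated at $K=3^dD$.*

*Proof.* A link is on the boundary of its block for at most $2d$ of the $R$ shifts. Sum Theorem 1 over the blocks, average over the shifts, and use the convexity of $\mathcal E$. ∎

In particular, links with error greater than $\varepsilon$ carry at most a fraction $2dC_*/(\varepsilon^2R)$ of the traffic.

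*Complexity:* Each link solves $R$ convex problems in at most $DR^d$ variables. Neither their number nor their size depends on $N$.

### 4.4 Networks without a density bound

The maximum degree of a random geometric graph grows with $N$. The next result requires no growth condition.

**Theorem 2.** *Let $G$ have average degree $\bar\Delta$, and let the load be at most $1-\delta$. Consider a random partition in which each link is on the boundary of its block with probability at most $\varepsilon\in(0,1)$. Then*

$$\mathbb E\,\frac1N\sum_{i\in V}s_i\min\{1,(\tilde v_i-v_i)^2\}\le\frac{4+2\bar\Delta+6/\delta}{\ln(1/\varepsilon)} .$$

*Proof.* See Section 7.2. ∎

For any geometric graph with unit interference range in $\mathbb R^d$, randomly shifted cubes of side $R>2d$ give $\varepsilon=2d/R$.

### 4.5 Networks of linear growth

Rings, ladders and strips of bounded width and density admit a guarantee at every link.

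**Theorem 3.** *Let $G$ have growth $(K,1)$, and let the load be at most $1-\delta$. Let each link $i$ use (4) with $B$ equal to the graph ball of radius $R\ge1$ around $i$. Let $\tilde s$ be the service rates that these fugacities produce on $G$. There are $C,c>0$, depending only on $K$ and $\delta$, such that for every $i$,*

$$|\tilde v_i-v_i|\le Ce^{-cR},\qquad|\ln(\tilde s_i/s_i)|\le Ce^{-cR}.$$

*Proof.* See Section 7.3. ∎

## 5 Limits on accuracy in the plane

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $\rho\in(0,1)$, there are $D$ and $c>0$ such that, among $(D,2)$-spatial networks with load at most $\rho$:*

*(a) For every $R\ge1$, every $R$-local rule has mean-square error at least $c/R$ on some network.*

*(b) It is NP-hard to compute a vector $y$ with $\max_i|y_i-v_i|\le c_0$.*

*Proof.* See Section 7.4. ∎

Together with Corollary 1, part (a) shows that the best worst-case error of a local rule on this class is $\Theta(1/R)$.

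*Remark:* Fix $\rho=1/2$. In the instances used for (b), all $|v_i|$ are bounded by an absolute constant. Hence it is also NP-hard to approximate every $v_i$ within a factor $1+c_1$, for some absolute $c_1>0$. This is the form of hardness proposed in [3, Section 6].

## 6 Conclusions

The exactness of the clique estimate on chordal graphs is the zero-error case of a bound in terms of boundary traffic. For spatial networks of bounded density at a fixed load below capacity, this bound gives mean-square fugacity error $O(1/R)$. In the plane, at sufficiently large density, that order is optimal for deterministic local rules, and small maximum error is NP-hard to obtain. We have not determined the best dependence of $C_*$ on the load.

## 7 Proofs

### 7.1 Proof of Theorem 1

The proof has three steps.

1. We bound the exact fugacities independently of $N$.
2. We bound a relative entropy on the block from above by boundary terms, and from below by the fugacity errors.
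3. We add the errors over a clique decomposition.

Let $h$ be the binary entropy, and put

$$\omega_i=v_i-\ln s_i,\qquad a_i=h(s_i)+s_iv_i .$$

By (1), $e^{-\omega_i}=p(\{i\}\cup\mathcal N_i\text{ is idle})$, so $\omega_i\ge0$. Since $a_i=s_i\omega_i-(1-s_i)\ln(1-s_i)$,

$$0\le s_i\omega_i\le a_i\le s_i(1+\omega_i).\tag{5}$$

The first lemma is a local form of the usual bounds on the parameters at an interior point, such as [3, Lemma 5.3].

**Lemma 1.** *On every graph, $a(V)\le N/\delta$. If $G$ has growth $(K,d)$, then $\omega_i\le W$ for all $i$.*

*Proof.* Fix $U\subseteq V$, and let $\pi$ be the product of the Bernoulli distributions with means $s_j$, $j\in U$. Switching off the links of $U$ multiplies the probability of $x$ by $e^{-v_U\cdot x_U}$. Therefore

$$\mathbb E_p\big[\pi(x_U)e^{-v_U\cdot x_U}\big]=\sum_{x\in\mathcal I_V}\pi(x_U)\,p(0_U,x_{V\setminus U})\le p(U\text{ is idle}).$$

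Jensen's inequality gives

$$-\ln p(U\text{ is idle})\le a(U).\tag{6}$$

Let $U^+$ consist of $U$ and its neighbours. Then

$$Z_U(v)\,p(U^+\text{ is idle})=p(U^+\setminus U\text{ is idle})\le1,$$

so $\ln Z_U(v)\le a(U^+)$ by (6). The restriction of $s/\rho$ to $U$ is a convex combination of schedules $x\in\mathcal I_U$, each satisfying $v_U\cdot x\le\ln Z_U(v)$. As $h\le1$, we obtain

$$a(U)\le|U|+\rho\,a(U^+).\tag{7}$$

Taking $U=V$ proves the first claim. For the second, apply (6) to the ball of radius one around $i$, and iterate (7) over larger balls. The remainder after $r$ steps is at most $\rho^ra(V)$, which tends to zero. Hence

$$\omega_i\le K\sum_{r\ge1}\rho^{r-1}r^d\le K\sum_{r\ge1}\rho^{r-1}r(r+1)\cdots(r+d-1)=W.\qquad∎$$

The upper bound in the next proof is related to the area law for mutual information [12]. The lower bound uses the standard device of conditioning outside an independent set.

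**Lemma 2.** *Let $G$ be any graph and $B\subseteq V$. Put $O=B\setminus\partial B$ and $z_i=v_i^B-v_i$. Then*

$$\sum_{i\in O}\frac{s_i\,e^{-\omega_i}}{|\mathcal N_i|+1}\cdot\frac{z_i^2}{2+|z_i|}\le a(\partial B).$$

*Proof.* Let $b$ be the marginal of $p$ on $B$. The function $\ln p^B$ is affine on $\mathcal I_B$, and $b$ and $p^B$ have the same means. Thus $\mathrm{KL}(b\|p^B)=H(p^B)-H(b)$.

Subadditivity of entropy and the Gibbs variational inequality on $O$ give

$$H(p^B)\le\sum_{j\in\partial B}h(s_j)+\ln Z_O(v)-\sum_{j\in O}s_jv_j .$$

No edge joins $O$ to $V\setminus B$, so $Z_V(v)\ge Z_O(v)Z_{V\setminus B}(v)$. It follows that

$$b(x)\le e^{v_B\cdot x}\,\frac{Z_{V\setminus B}(v)}{Z_V(v)}\le\frac{e^{v_B\cdot x}}{Z_O(v)},$$

and hence $H(b)\ge\ln Z_O(v)-\sum_{j\in B}s_jv_j$. Subtracting,

$$\mathrm{KL}(b\|p^B)\le a(\partial B).\tag{8}$$

Now let $T\subseteq O$ be an independent set, and condition on $x_{B\setminus T}$. All neighbours of $T$ lie in $B\setminus T$, so the links of $T$ become independent under both distributions. A link $i\in T$ with an active neighbour is idle. Otherwise, its odds of being active are $e^{v_i}$ under $b$ and $e^{v_i+z_i}$ under $p^B$. With $\phi(y)=\ln(1+e^y)$, the chain rule gives

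$$\mathrm{KL}(b\|p^B)\ge\sum_{i\in T}p(\mathcal N_i\text{ is idle})\big[\phi(v_i+z_i)-\phi(v_i)-z_i\phi'(v_i)\big].$$

Since $|\phi'''|\le\phi''$, we have $\phi''(y+u)\ge\phi''(y)e^{-|u|}$. The bracket is therefore at least

$$\phi''(v_i)\big(|z_i|-1+e^{-|z_i|}\big)\ge\phi''(v_i)\frac{z_i^2}{2+|z_i|}.$$

The last step holds because $u-2+(2+u)e^{-u}$ vanishes at zero and is nondecreasing for $u\ge0$. Moreover,

$$p(\mathcal N_i\text{ is idle})\,\phi''(v_i)=\frac{s_i}{1+e^{v_i}}\ge s_ie^{-\omega_i},\tag{9}$$

because $e^{-\omega_i}=p(\mathcal N_i\text{ is idle})/(1+e^{v_i})$.

Finally, order $V$ uniformly at random, and let $T$ consist of the links of $O$ that precede all their neighbours. This set is independent and contains each $i\in O$ with probability $1/(|\mathcal N_i|+1)$. Average over $T$ and use (8). ∎

Put $\xi^U=v^U-\kappa^U$, extended by zero outside $U$. The error of (4) on $B$ is $\xi^B-\xi^V$. The next lemma uses the classical factorization of maximum likelihood estimates across a complete separator [20].

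**Lemma 3.** *Suppose that $Q=U_1\cap U_2$ is a possibly empty clique and that no edge joins $U_1\setminus Q$ to $U_2\setminus Q$. Then $\xi^{U_1\cup U_2}=\xi^{U_1}+\xi^{U_2}$.*

*Proof.* Both $p^{U_1}$ and $p^{U_2}$ have marginal $p^Q$ on $Q$. Hence $p^{U_1}p^{U_2}/p^Q$ is a Gibbs distribution on $U_1\cup U_2$ with the target rates. By uniqueness,

$$v^{U_1\cup U_2}=v^{U_1}+v^{U_2}-v^Q.$$

Every clique of $G[U_1\cup U_2]$ lies in $U_1$ or $U_2$, so (3) gives the same identity for $\kappa$. Subtract the two identities and use $\xi^Q=0$. ∎

*Proof of the theorem.* Suppose first that $G$ itself has growth $(K,d)$. Lemma 1, applied to $G$ and to $G[B]$, gives $|z_i|\le W$. Also $|\mathcal N_i|+1\le K$. By Lemma 2 and (5),

$$\sum_{i\in O}s_i(\tilde v_i-v_i)^2=\sum_{i\in O}s_iz_i^2\le K(2+W)^2e^W\,s(\partial B).$$

If $|Q|\ge2$, the terms $\ln s_i$ in $g_i(Q)$ cancel. Since $1-s(Q')\ge\delta$ for every clique $Q'$, we get $|g_i(Q)|\le2^{|Q|-1}\ln(1/\delta)$. Summing over cliques gives $|\kappa_i^V-\kappa_i^B|\le3^K\ln(1/\delta)$. The error at a link of $\partial B$ is thus at most $W+3^K\ln(1/\delta)$. Writing $C_0$ for the square bracket in the definition of $C_*$, we have proved

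$$\sum_{i\in B}s_i(\xi_i^B-\xi_i^V)^2\le C_0\,s(\partial B).\tag{10}$$

Now take a clique decomposition whose core has growth $(K,d)$. Repeated use of Lemma 3 gives

$$\xi^B-\xi^V=\sum_t\big(\xi^{A_t\cap B}-\xi^{A_t}\big),$$

and the pieces that are cliques contribute zero.

Each link $i$ lies in at most $J=(2^dK)^2$ of the remaining pieces. Indeed, such a piece is connected and is not a clique, so it contains two non-adjacent links within core distance two of $i$. No other piece contains this pair, since two pieces intersect in a clique.

Each remaining $G[A_t]$ is a subgraph of the core. Thus (10) applies to it with the block $A_t\cap B$, whose boundary in $G[A_t]$ lies in $A_t\cap\partial_cB$. By Cauchy–Schwarz,

$$\sum_{i\in B}s_i(\tilde v_i-v_i)^2\le JC_0\sum_{A_t\text{ not a clique}}s(A_t\cap\partial_cB)\le J^2C_0\,s(\partial_cB).\qquad∎$$

### 7.2 Proof of Theorem 2

Put $\tau=\frac12\ln(1/\varepsilon)$. We bound the contributions of four classes of links to the left-hand side.

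- Boundary links contribute at most $\varepsilon\le1/\tau$.
- Links with $\omega_i>\tau$ contribute at most $1/(\delta\tau)$, by (5) and Lemma 1.
- Links with $|\mathcal N_i|+1>\tau$ contribute at most $(1+\bar\Delta)/\tau$.
- For the remaining links, use $\min\{1,z^2\}\le3z^2/(2+|z|)$ and Lemma 2. They contribute at most

$$\frac{3\tau e^\tau}{N}\,\mathbb E\sum_Ba(\partial B)\le\frac{3\tau e^\tau\varepsilon}{\delta}=\frac{3\tau e^{-\tau}}\delta\le\frac2{\delta\tau}.$$

The total is at most $(2+\bar\Delta+3/\delta)/\tau$. ∎

### 7.3 Proof of Theorem 3

We may assume that $G$ is connected. Let $\ell(i,j)$ be graph distance. Positive constants $C,c,\gamma$ depend only on $K$ and $\delta$.

Call $y$ *admissible* if $0\le y_j-\ln s_j\le W$ for all $j$. Let $\Sigma$ be the covariance matrix of its Gibbs distribution. This is the Jacobian of the service rates with respect to $y$.

*Step 1: Covariances.* We use disagreement percolation [15]. Take independent samples $x,x'$, and let $X$ be the set where they differ. Exchanging the samples on one component of $G[X]$ preserves their joint probability. Since $2\Sigma_{ij}=\mathbb E(x_i-x_i')(x_j-x_j')$, it follows that $|\Sigma_{ij}|$ is at most the probability that $i$ and $j$ lie in the same component.

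For $i\ne j$, this event requires $X$ to contain $i$ and $j$ and to meet each of the $\ell(i,j)-1$ intermediate spheres around $i$. At least half of these spheres have at most $2K$ links. Given all other coordinates, such a sphere is idle in both samples with probability at least $(1+e^W)^{-4K}$. Similarly, a link $k$ lies in $X$ with conditional probability at most $2e^Ws_k$. Thus, for admissible $y$,

$$|\Sigma_{ij}|\le Cs_is_je^{-c\ell(i,j)}\qquad(i\ne j).\tag{11}$$

*Step 2: The inverse matrix.* Take $y=v$, which is admissible by Lemma 1. Put $M_{ij}=\Sigma_{ij}/\sqrt{s_is_j}$. Conditioning outside a random independent set, as in Lemma 2, and using (9) gives

$$\mathrm{Var}(u\cdot x)\ge K^{-1}e^{-W}\sum_is_iu_i^2$$

for every vector $u$. Hence $\|M^{-1}\|\le Ke^W$. Also, $F=M-I$ satisfies $|F_{ij}|\le C\sqrt{s_is_j}\,e^{-c\ell(i,j)}$, including on the diagonal, where $F_{ii}=-s_i$.

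We apply the Combes–Thomas argument [16]. Fix $j$ and $0<\gamma\le c/2$, and conjugate $M$ by the diagonal matrix with entries $e^{\gamma\ell(\cdot,j)}$. This changes entry $(i,k)$ by at most $Ce^{-c\ell(i,k)}(e^{\gamma\ell(i,k)}-1)$. By the growth bound, the absolute row and column sums of the change are at most $C\gamma$.

For small $\gamma$, the inverse of the conjugated matrix therefore has norm at most $2Ke^W$. This gives $|(M^{-1})_{ij}|\le Ce^{-\gamma\ell(i,j)}$. Substituting this bound in the last term of $M^{-1}=I-F+FM^{-1}F$, and dividing by $\sqrt{s_is_j}$, yields

$$|(\Sigma^{-1})_{ij}|\le Ce^{-\gamma\ell(i,j)}\qquad(i\ne j).\tag{12}$$

*Step 3: Fugacities.* Let $B$ be the ball of radius $R$ around $i$. Multiply the targets outside $B$ by $t\in(0,1]$, and let $v(t)$ be the resulting exact fugacities. The load remains at most $\rho$, so (12) gives

$$|v_i'(t)|\le\sum_{j\notin B}Ce^{-\gamma\ell(i,j)}\le Ce^{-\gamma R/2}.$$

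As $t\to0$, Lemma 1 shows that $e^{v_j(t)}\to0$ outside $B$ and that $v(t)$ stays bounded on $B$. Every limit point on $B$ gives the target rates on $G[B]$, and hence equals $v^B$. Integration bounds $|v_i^B-v_i|=|\tilde v_i-v_i|$ as claimed.

*Step 4: Service rates.* By Lemma 1, both $v$ and $\tilde v$ are admissible, and so is the segment between them. On this segment, the service rate $r_i$ is at least $s_i(1+e^W)^{-K}$. By (11),

$$\sum_j\Big|\frac{\partial\ln r_i}{\partial y_j}\Big|=\sum_j\frac{|\Sigma_{ij}|}{r_i}\le C.$$

The second claim now follows from the first. ∎

### 7.4 Proof of Theorem 4

Both parts use one construction, in which the fugacities detect whether a multigraph is 3-colourable. It encodes a three-colour Widom–Rowlinson model, which we analyse by its random-cluster representation and a Peierls argument; see [17]. We use two published facts.

**Fact A** [18]. If a set of sites separates two other sites in a rectangle of the square lattice, then it has a $*$-connected subset that also separates them. Here $*$-adjacency includes diagonal neighbours.

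**Fact B** [19]. For some $\gamma_0\in(0,1)$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic.

By decreasing $\rho$, we may assume that it is rational.

*The network.* Let $\mathcal H$ be a loopless multigraph on $\{1,\dots,n\}$ with $P$ edges, carrying distinct labels from $\{1,\dots,w\}$. Cut the square $\{1,\dots,nw\}^2$ into $n$ horizontal *bands* of height $w$, one for each vertex of $\mathcal H$.

At each site, place $m$ links of each of three colours, with target $\rho/4$. Links of different colours conflict if they are at the same site, or at nearest-neighbour sites of the same band.

An edge $\{u,u'\}$ with label $k$ has two *terminals*: the site $((u-1)w+k,\,(u'-1)w+k)$ and its mirror image in the diagonal. One lies in each of the bands $u$ and $u'$. Every row of the square contains at most one terminal.

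For this edge, add a *port* of six mutually conflicting links with target $\sigma$, indexed by ordered pairs $(\alpha,\beta)$ of distinct colours. Link $(\alpha,\beta)$ conflicts with the links of colour other than $\alpha$ at the first terminal, and with those of colour other than $\beta$ at the second.

Give site $(i,j)$ the position $(\min\{i,j\},\max\{i,j\})$, and put each port at the common position of its terminals. The network is $(6m+6,2)$-spatial.

All site links of one colour form a feasible schedule, as do all port links with one index. Thus the load is at most $3\rho/4+6\sigma$. By symmetry and uniqueness, all links at a site $z$ have the same fugacity $\ln\lambda_z$, and all links of a port $t$ have the same fugacity $\ln\lambda_t$. Put

$$Y=\frac1P\sum_t\ln\frac{\lambda_t}{6\sigma}.$$

**Lemma 4.** *For every $\gamma\in(0,1)$, there are $m$ and a rational $\sigma\in(0,\rho/24]$, depending only on $\rho$ and $\gamma$, such that the following holds whenever $P\ge\max\{w/6,\,48n/(\gamma\sigma)\}$.*

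*(i) If $\mathcal H$ is 3-colourable, then $Y\le\gamma/4$.*

*(ii) If every 3-colouring of $\mathcal H$ has at least $\gamma P$ monochromatic edges, then $Y\ge3\gamma/4$.*

*Proof.* Put $\theta=\gamma/48$ and $\eta=108/(m\rho)$. Choose $m$ so that $\eta$ is as small as required below; the requirements depend only on $\theta$. Let $W$ be the constant of Lemma 1 for $(6m+6,2)$-spatial networks with load at most $\rho$. Choose a positive rational $\sigma\le\theta\rho e^{-W}/6$. Then the load is at most $\rho$, and Lemma 1 gives $6\lambda_t\le\theta$ for every port.

*Removing the ports.* Let $p_0$ be the Gibbs distribution of the site links, with the same fugacities and with the ports deleted. Write $\mathbb E_0$ for its expectation. Given the site links, let $f_t\in\{0,\dots,6\}$ be the number of links of port $t$ that they leave unblocked. Put $\Phi=\sum_t\ln(1+\lambda_tf_t)$.

Under $p$, the site links have distribution $p_0e^\Phi/\mathbb E_0e^\Phi$. This is at most $2^Pp_0$, since $0\le\Phi\le P\ln2$. The target rate of each port gives

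$$6\sigma=\mathbb E_p\frac{\lambda_tf_t}{1+\lambda_tf_t}.\tag{13}$$

Call a site *busy* if one of its links is active. Each nearest-neighbour component of busy sites within a band has a single colour. If both terminals of $t$ are busy, then $f_t$ is one when their colours differ and zero otherwise.

Under $p_0$, a busy set $A$ with $k(A)$ components has probability proportional to

$$3^{k(A)}\prod_{z\in A}\big((1+\lambda_z)^m-1\big).$$

Given $A$, the components have independent uniform colours. By (1), each factor in the product is at least $m\rho/4$. Adding a site lowers $k(A)$ by at most three. Hence a site is idle with probability at most $\eta$, given which other sites are busy. Any $k$ prescribed sites are therefore all idle with probability at most $\eta^k$.

*Idle clusters.* A *cluster* is a $*$-connected component of idle sites within a band. It is *large* if it has at least $w$ sites. A site is *covered* if it lies in the bounding box of a cluster.

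Suppose that no cluster is large. Then no bounding box spans its band in either direction, so the complement of each box in its band is connected. By Fact A, all uncovered sites of a band belong to one busy component. We call its colour the colour of the band, and choose the colour arbitrarily if there is no uncovered site.

At most $64^k$ $*$-connected sets of size $k$ contain a given site, as one sees by traversing a spanning tree. At most $2k\cdot64^k\le128^k$ such sets have that site in their bounding box. Since $n\le P\le w$, for small $\eta$ we have

$$p_0(\text{a given site is covered})\le\sum_{k\ge1}(128\eta)^k\le\theta,\tag{14}$$

$$p_0(\text{some cluster is large})\le w^4(64\eta)^w\le(1024\eta)^P\le(\theta/4)^P.\tag{15}$$

Suppose next that more than $\theta P$ terminals are covered, and choose one covering cluster for each. A cluster of size $k$ meets at most $k$ rows, so it covers at most $k$ terminals. The distinct chosen clusters are thus disjoint, have total size greater than $\theta P$, and can be assigned to distinct terminals. A union bound shows that this event has $p_0$-probability at most

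$$\eta^{\theta P/2}\Big(1+\sum_{k\ge1}(128\sqrt\eta)^k\Big)^{2P}\le\big(4\eta^{\theta/2}\big)^P\le(\theta/4)^P\tag{16}$$

for small $\eta$. Under $p$, the union of the events in (15) and (16) has probability at most $2^P\cdot2(\theta/4)^P\le\theta$.

*Proof of (ii).* Outside this union, the bands define a colouring of $\mathcal H$, and at most $\theta P$ ports have a covered terminal. Hence $\sum_tf_t\le(1-\gamma+6\theta)P$ there. Since $f_t\le6$ always, (13) gives

$$\frac1P\sum_t\frac{6\sigma}{\lambda_t}\le\frac1P\sum_t\mathbb E_pf_t\le1-\gamma+12\theta .$$

By Jensen's inequality, $Y\ge-\ln(1-3\gamma/4)\ge3\gamma/4$.

*Proof of (i).* Call a port *clear* if no cluster is large and neither of its terminals is covered. This depends only on the busy set $A$. By (14) and (15), each port is clear with $p_0$-probability at least $1-3\theta$.

Fix a proper colouring of $\mathcal H$. Given $A$, the terminals of all clear ports receive their prescribed colours with probability at least $3^{-n}$. Therefore

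$$\mathbb E_0[e^\Phi\mid A]\ge3^{-n}\prod_{t\text{ clear}}(1+\lambda_t).$$

Jensen's inequality and $\ln(1+\lambda_t)\ge(1-\theta)\lambda_t$ now give

$$\ln\mathbb E_0e^\Phi\ge-n\ln3+(1-4\theta)\sum_t\lambda_t .$$

On the other hand, nonnegativity of relative entropy and (13) give

$$\ln\mathbb E_0e^\Phi\le\mathbb E_p\Phi\le\sum_t\mathbb E_p[\lambda_tf_t]\le6\sigma(1+\theta)P .$$

Since $n\le\theta\sigma P$, we conclude that

$$\frac1P\sum_t\frac{\lambda_t}{6\sigma}\le\frac{1+2\theta}{1-4\theta}\le1+12\theta .$$

By Jensen's inequality again, $Y\le12\theta=\gamma/4$. ∎

*Proof of part (a).* Take $\gamma=1/6$ and $n=7$. Let $w$ be the least multiple of six such that $w\ge R$ and $w/6\ge48n/(\gamma\sigma)$. Then $w\le CR$, with $C$ depending only on $\rho$.

In the first network, $\mathcal H$ has $w/6$ parallel edges between each pair from $\{1,3,5,7\}$. Every 3-colouring makes some pair monochromatic, so $Y\ge1/8$. Choose a pair whose ports have an average value of $\ln(\lambda_t/(6\sigma))$ at least $1/8$.

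Obtain the second network by deleting the ports of all other pairs. Its multigraph is 3-colourable, so the same average is now at most $1/24$.

Every deleted port is at distance greater than $w\ge R$ from every retained port. An $R$-local rule therefore gives each of the $w$ retained port links the same estimate in both networks. Their exact fugacities differ by at least $1/12$ on average. By Cauchy–Schwarz, their squared errors, summed over both networks, total at least $w/288$.

Each of these links has target $\sigma$, and $s(V)\le40mw^2$ in both networks. In one of the networks, therefore,

$$\mathcal E\ge\frac{\sigma w/576}{40mw^2}\ge\frac cR .$$

*Proof of part (b).* Take $\gamma=\gamma_0$ and $c_0=\gamma_0/5$. Given an instance of the problem in Fact B, replicate all its edges equally until $P\ge48n/(\gamma\sigma)$, and put $w=P$. The resulting network has polynomial size and rational targets.

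An estimate of every fugacity within $c_0$ determines $Y$ within $\gamma_0/5$. By Lemma 4, comparing the result with $\gamma_0/2$ decides the instance. Taking $D$ to be the larger of the densities used in (a) and (b) completes the proof. ∎
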